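\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\EM}{\mathrm{EM}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Optimal Differentially Private $\ell_1$-norm Regression and Convex Optimization with Heavy-tailed Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax excess risk of $\epsilon$-Differentially Private ($\epsilon$-DP) $\ell_1$-norm linear regression with heavy-tailed data. Our algorithms run in worst-case polynomial time and apply to every convex loss. Let $\eta$ be the failure probability and $\kappa=d+\log\frac1\eta$. First, suppose only that each one-dimensional projection of the gradient has a bounded $\theta$-th moment, where $\theta\in(1,2]$. We run the exponential mechanism on a semidefinite relaxation of the truncated risk and obtain the error $O((\frac{\kappa}{n\epsilon})^{\frac{\theta-1}{\theta}})$. For isotropic covariates this lowers the sample size of efficient $\ell_1$ regression from order $d^2$ to order $d$. It also gives the optimal rate under coordinate-wise moments. Next, when the norm of the gradient has a bounded moment of order $\theta\ge2$, we obtain $O(\sqrt{\log(1/\eta)/n}+(\frac{\kappa}{n\epsilon})^{\frac{\theta-1}{\theta}})$. This closes the gap between $d\log\frac1\eta$ and $d+\log\frac1\eta$ left by Lowy (2026). All of these rates have matching lower bounds.
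\end{abstract}

\section{Introduction}
Differentially Private Stochastic Convex Optimization (DPSCO) asks for an approximate minimizer of an expected convex loss over a set $\W\subset\R^d$. The minimizer must be computed from $n$ independent records under differential privacy \cite{dmns}. A basic example is $\ell_1$-norm linear regression, where a record is $z=(x,y)$ and the loss is $|\langle x,w\rangle-y|$. When $x$ is heavy-tailed, this loss is neither smooth nor uniformly Lipschitz. In this introduction we take the diameter of $\W$ and all moment bounds to be $1$, write $\eta$ for the failure probability, and put $\kappa=d+\log\frac1\eta$.

Wang and Xu \cite{wx} gave $\epsilon$-DP algorithms for this example. For $\theta\in(1,2]$, their excess risk is $\tilde O((\frac{d}{n\epsilon})^{1-1/\theta})$ if $\|x\|_2$ has a bounded $\theta$-th moment, and $\tilde O(d/(n\epsilon)^{1-1/\theta})$ if each coordinate does. Their algorithms enumerate a net of $\W$ and take exponential time. The strongest later result that we know is due to Lowy \cite{lowy}. For convex losses whose Lipschitz constant has a bounded moment of order $\theta\ge2$, he obtains
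\begin{equation}\label{eq:lowy}
O\Big(\sqrt{\frac{\log(1/\eta)}{n}}+\Big(\frac{d\log(1/\eta)}{n\epsilon}\Big)^{1-1/\theta}\Big).
\end{equation}
His running time is polynomial with high probability, and is always polynomial for structured problems such as $\ell_1$ regression on a ball.

Three problems remain. First, (\ref{eq:lowy}) scales with the norm of the gradient, which is of order $\sqrt d$ for isotropic covariates, so it needs $n\gtrsim d^2/\epsilon$ in this standard case. Second, it does not cover $\theta<2$. Third, the lower bound in \cite{lowy} has $d+\log\frac1\eta$ where (\ref{eq:lowy}) has $d\log\frac1\eta$. We resolve all three.
\begin{itemize}
\item For $\theta\in(1,2]$ we assume only a bounded $\theta$-th moment of the subgradient \emph{in each fixed direction at each fixed point}. We obtain the error $O((\frac{\kappa}{n\epsilon})^{1-1/\theta})$ for every convex loss (Theorem~\ref{thm:main}). For $\ell_1$ regression nothing is assumed about $y$. Under coordinate-wise moments the bound becomes $O(\sqrt d\,(\frac{\kappa}{n\epsilon})^{1-1/\theta})$, which improves the bound of \cite{wx} by a factor $d^{1/\theta-1/2}$ and removes its logarithms.
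\item For $\theta\ge2$, under the moment assumption of \cite{lowy}, we replace $d\log\frac1\eta$ by $\kappa$ in (\ref{eq:lowy}) (Theorem~\ref{thm:high}). Both of our algorithms take polynomial time on every dataset, without any bound on the Lipschitz constants.
\item All of these bounds are optimal in $n,d,\epsilon$ and $\eta$ simultaneously, already for $\ell_1$ regression (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}
For private mean estimation, Barber and Duchi \cite{bd} study norm moments, and Kamath, Singhal and Ullman \cite{ksu} study directional moments. Hopkins, Kamath and Majid \cite{hkm} give a polynomial-time $\epsilon$-DP estimator that needs $\tilde O(d)$ samples under bounded covariance. Up to logarithms, this covers Theorem~\ref{thm:main} for linear losses and $\theta=2$. We take from them the principle of using the value of a convex relaxation as the score of the exponential mechanism; see also \cite{hkmn,css}. Calling such an estimator at each step of a gradient method would divide the privacy budget, or the data, by the number of steps. Our first algorithm draws only one private sample.

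DPSCO with heavy-tailed data begins with \cite{wxdx} and is developed in \cite{klz,lr,alt,lowy2}, mainly under approximate or concentrated DP. Coordinate-wise moments of order below two are considered in \cite{tao}. Under $\epsilon$-DP, the closest papers are \cite{wx}, which privatizes the truncated risk of Zhang and Zhou \cite{zz}, and \cite{lowy}. The proof in \cite{wx} is governed by $\sup_w\E|y-\langle x,w\rangle|^\theta$. Given a moment bound on $y$, it can therefore be adapted to directional moments of $x$, but the exponential running time and the logarithmic loss remain.

We use several existing techniques. Perspective relaxations of clipped convex functions appear in \cite{bab}, and perspective and semidefinite constraints are combined for sparse regression in \cite{ag}. Uniform bounds through Gaussian perturbation and relative entropy follow Catoni and Giulini \cite{cg}. Our second algorithm uses Lipschitz extensions as in \cite{lowy}, the population-level localization of Asi, Liu and Tian \cite{alt}, and geometric-median aggregation \cite{minsker}; private geometric medians are studied in \cite{hsu}. The sampler follows \cite{ak,bst}, and the lower bounds adapt the arguments of \cite{bd,lowy}. The new ingredients are the relaxation (\ref{eq:F}) with its analysis, and a private aggregation step whose cost does not multiply $d$ by the number of blocks.

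\section{Preliminaries}
Throughout, $0<\epsilon\le1$, $0<\eta\le\frac1{16}$ and $\kappa=d+\log\frac1\eta$. The norm $\|\cdot\|$ is Euclidean, $\B$ is its unit ball, and $O(\cdot)$ hides universal constants only.

\begin{definition}[Differential Privacy \cite{dmns}]
An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr(\mathcal A(D)\in S)\le e^\epsilon\Pr(\mathcal A(D')\in S)$ for every event $S$, whenever $D'$ arises from $D$ by replacing one record.
\end{definition}

\begin{definition}[Exponential Mechanism \cite{mt}]
Let $V$ be a continuous convex function on a convex body $K\subset\R^d$. Let $\mu_V$ be the probability measure on $K$ with density proportional to $e^{-V}$. We write $\EM(K,V)$ for any random point whose density is within a factor $e^{\pm\epsilon/4}$ of the density of $\mu_V$.
\end{definition}

\begin{lemma}[cf.\ \cite{mt,bst}]\label{lem:em}
(a) If $|V-V'|\le\epsilon/4$ on $K$, the densities of $\EM(K,V)$ and $\EM(K,V')$ are within a factor $e^{\epsilon}$ of each other.
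(b) For $s\ge0$, we have $\mu_V\{V>\min_KV+s\}\le2^de^{-s/2}$.
\end{lemma}
\begin{proof}
For (a), the weight, the normalizing constant and the two approximations each contribute a factor of at most $e^{\epsilon/4}$. For (b), assume $\min_K V=V(w_0)=0$. The map $w\mapsto\frac{w+w_0}2$ sends $K$ into $K$, and $V(\frac{w+w_0}2)\le V(w)/2$. Hence $\int_Ke^{-V}\ge2^{-d}\int_Ke^{-V/2}\ge2^{-d}e^{s/2}\int_{\{V>s\}}e^{-V}$.
\end{proof}

\begin{definition}[DPSCO]
Let $\W\subset\R^d$ be a compact convex set of diameter $\Delta$, translated so that $0$ is an interior point. For each record $z$, let $\ell(\cdot,z)$ be finite and convex on a neighborhood of $\W$, with a jointly measurable choice of subgradient $g(w,z)$. Put
\[
f_z(w)=\ell(w,z)-\ell(0,z),\qquad L(w)=\E_{z\sim\mathcal D}f_z(w),\qquad w^*\in\arg\min_\W L .
\]
Given $D=(z_1,\dots,z_n)\sim\mathcal D^n$, an $\epsilon$-DP algorithm must output $\tilde w\in\W$ with small excess risk $L(\tilde w)-L(w^*)$.
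\end{definition}
This is the usual excess risk whenever $\ell(0,z)$ is integrable. For $\ell_1$ regression we take $g(w,z)=\operatorname{sign}(\langle x,w\rangle-y)\,x$. Then $|f_z(w)|\le|\langle x,w\rangle|$, whatever the value of $y$.

\begin{definition}[Efficiency]
We use real arithmetic and uniform random numbers. We have oracles for $\ell$ and $g$, a separation oracle for $\W$, and a known ball of radius $r$ inside $\W$. An algorithm is \emph{efficient} if it uses $\mathrm{poly}(n,d,\log(\Delta/r))$ operations and oracle calls on every dataset and in every execution.
\end{definition}

\section{Main Methods}
We consider three moment conditions, whose parameters are public. For $\ell_1$ regression, each follows from the same condition with $x$ in place of $g(w,z)$.

\begin{assumption}[Directional moments]\label{as:dir}
$\E|\langle g(w,z),u\rangle|^\theta\le\sigma^\theta$ for all $w\in\W$ and all unit vectors $u$.
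\end{assumption}
\begin{assumption}[Coordinate-wise moments]\label{as:coord}
$\E|g_j(w,z)|^\theta\le\tau^\theta$ for all $w\in\W$ and $j\in[d]$.
\end{assumption}
\begin{assumption}[Norm moments]\label{as:norm}
$\sup_{w\in\W}\|g(w,z)\|\le G(z)$ for a measurable $G$ with $\E G^\theta\le\tau^\theta$.
\end{assumption}

Assumption~\ref{as:norm} implies Assumption~\ref{as:dir} with $\sigma=\tau$. Assumption~\ref{as:coord} implies it with $\sigma=\sqrt d\,\tau$, by Minkowski's inequality and $\|u\|_1\le\sqrt d$. Since $f_z(w)-f_z(w')=\int_0^1\langle g(w'+t(w-w'),z),w-w'\rangle\,dt$, Assumption~\ref{as:dir} and Jensen's inequality give
\begin{equation}\label{eq:incr}
\E|f_z(w)-f_z(w')|^\theta\le\sigma^\theta\|w-w'\|^\theta .
\end{equation}
In particular $L$ is $\sigma$-Lipschitz. If $n\epsilon<\kappa$, both of our algorithms output $0$, which satisfies the claimed upper bounds. In describing and analyzing them we therefore assume $n\epsilon\ge\kappa$. We rescale so that $\Delta=1$, and so that $\sigma=1$ in Section~\ref{sec:low} and $\tau=1$ in Section~\ref{sec:high}. Both algorithms use the truncation level
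\begin{equation}\label{eq:T}
T=\Big(\frac{n\epsilon}{\kappa}\Big)^{1/\theta}\in[1,n],\qquad\text{so that}\qquad \frac{n}{T^{\theta}}=\frac\kappa\epsilon,\qquad \frac{T\kappa}{n\epsilon}=T^{1-\theta}=\Big(\frac\kappa{n\epsilon}\Big)^{1-1/\theta}.
\end{equation}

\subsection{Bounded $\theta$-th moment case, $1<\theta\le2$}\label{sec:low}
Truncating each $f_{z_i}$ at level $T$ gives an accurate score of low sensitivity. That score is not convex, so log-concave sampling does not apply to it. Making each loss $T$-Lipschitz keeps convexity, but can distort every record when $T\ll\sqrt d$.

We relax the truncation instead. Each record may split $w$ into two points with mean $w$. It pays its loss at the first point, which has mass $p$, and a flat price $2T$ at the second. The records are tied together by requiring one matrix $M$ of small trace to dominate the second moments of all the splittings.

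Formally, for $p\in[0,1]$ and $v\in p\W$ let
\[
c_z(p,v)=\max\{pf_z(v/p),\,-pT\}+2T(1-p),\qquad
Q(M,w,p,v)=\begin{pmatrix}M&v&w-v\\ v^\top&p&0\\ (w-v)^\top&0&1-p\end{pmatrix},
\]
where $pf_z(v/p)=0$ if $p=0$. For $w\in\W$ define
\begin{equation}\label{eq:F}
F_D(w)=\min\Big\{\frac1n\sum_{i=1}^nc_{z_i}(p_i,v_i)\ :\ \tr M\le2,\ \ p_i\in[0,1],\ \ v_i\in p_i\W,\ \ Q(M,w,p_i,v_i)\succeq0\ \ \forall i\Big\}.
\end{equation}
The minimum is over symmetric $M$ and the pairs $(p_i,v_i)$. The feasible set is compact and the objective is continuous. For $\ell_1$ regression, $pf_z(v/p)=|\langle x,v\rangle-py|-p|y|$. So (\ref{eq:F}) is an explicit semidefinite program when $\W$ is a ball or a polytope.

\begin{algorithm}[!ht]
\caption{Exponential mechanism with relaxed truncation}\label{alg:1}
\textbf{Input}: dataset $D$; parameters $\epsilon,\eta$ and $\theta\in(1,2]$.
\begin{algorithmic}[1]
\State Take $T$ from (\ref{eq:T}), and set $\beta=\frac{n\epsilon}{24T}$ and $K=\frac n{n+1}\W$.
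\State Output $\tilde w=\EM(K,\beta F_D)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\theta\in(1,2]$. Algorithm~\ref{alg:1} has an efficient $\epsilon$-DP implementation. Under Assumption~\ref{as:dir}, with probability at least $1-\eta$ its output satisfies
\[
L(\tilde w)-L(w^*)\le481\,\sigma\Delta\Big(\frac{d+\log\frac1\eta}{n\epsilon}\Big)^{\frac{\theta-1}\theta}.
\]
In particular, this holds with $\sigma=\sqrt d\,\tau$ under Assumption~\ref{as:coord} and with $\sigma=\tau$ under Assumption~\ref{as:norm}.
\end{theorem}

\begin{remark}
Consider $\ell_1$ regression with $\E xx^\top=I$ and $\Delta=1$. For excess risk $\alpha$, Theorem~\ref{thm:main} needs $O(\frac{d+\log(1/\eta)}{\alpha^2\epsilon})$ records. The bound of \cite{lowy} needs order $\frac{d^2\log(1/\eta)}{\alpha^2\epsilon}$, and the bound stated in \cite{wx} needs a further factor $\log n$. Note also that the constant does not deteriorate as $\theta\to1$.
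\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
We start with the deterministic properties of the score. Write $[t]_a^b=\min\{\max\{t,a\},b\}$.

\begin{lemma}\label{lem:score}
For every dataset, $F_D:\W\to[-T,2T]$ is convex, and replacing one record changes it by at most $3T/n$ at each point. Moreover, fix $w\in\W$ and let $g_i=g(w,z_i)$. Then
\begin{equation}\label{eq:sandwich}
\frac1n\sum_i[f_{z_i}(w)]_{-T}^{T}-\frac{3T}n\Psi\ \le\ F_D(w)\ \le\ \frac1n\sum_i[f_{z_i}(w)]_{-T}^{2T},
\end{equation}
where
\[
\Psi=\max_{M\succeq0,\ \tr M\le2}\ \sum_i\Big(1-\exp\Big(-\frac{g_i^\top Mg_i}{2T^2}\Big)\Big).
\]
\end{lemma}
\begin{proof}
The perspective $pf_z(v/p)$ is convex in $(p,v)$, and the constraints in (\ref{eq:F}) are jointly convex in all variables including $w$. Hence $F_D$ is convex.

If $M\succeq ww^\top$, then both $(p,v)=(0,0)$ and $(p,v)=(1,w)$ satisfy $Q\succeq0$. Their costs are $2T$ and $\max\{f_z(w),-T\}$. Taking $M=ww^\top$ and the cheaper choice for each record proves the upper bound in (\ref{eq:sandwich}). Also $c_z\ge-T$ always, which gives the range of $F_D$.

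Conversely, $Q\succeq0$ implies $M\succeq ww^\top$, as one sees by testing $Q$ on the vectors $(u,-\langle u,w\rangle,-\langle u,w\rangle)$. So in an optimal solution for $D$, we may reset the pair of the replaced record to $(0,0)$. This gives a feasible solution for the new dataset and raises one summand by at most $3T$. By symmetry the sensitivity is at most $3T/n$.

For the lower bound, take a feasible solution, fix a record, and drop its index. Let $q=1-p$, $s^2=g^\top Mg$ with $s\ge0$, and $a=[f(w)]_{-T}^T$. Apply the Cauchy--Schwarz inequality for the form $Q$ to the vectors $(g,0,0)$ and $(0,q,-p)$. It gives
\[
\langle g,v-pw\rangle^2\le s^2(q^2p+p^2q)\le s^2q .
\]
The subgradient inequality gives $pf(v/p)\ge pf(w)+\langle g,v-pw\rangle$. If $f(w)\ge-T$, then $f(w)\ge a$, and so
\[
c(p,v)\ge pa-s\sqrt q+2Tq\ge a+Tq-s\sqrt q\ge a-\frac{s^2}{4T}.
\]
If $f(w)<-T$, then $c(p,v)\ge-T=a$. In both cases we also have $c(p,v)\ge-T\ge a-2T$. With $t=s^2/(2T^2)$ we conclude that
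\[
c(p,v)\ge a-T\min\{t/2,\,2\}\ge a-3T(1-e^{-t}).
\]
The last step holds on $[0,4]$ by concavity of $1-e^{-t}$, and for $t\ge4$ by monotonicity. Averaging over the records proves (\ref{eq:sandwich}).
\end{proof}

By Lemma~\ref{lem:score}, $\beta F_D$ has sensitivity at most $\epsilon/8$. It is continuous on $K$, because $K$ lies in the interior of $\W$. Privacy now follows from Lemma~\ref{lem:em}(a).

For utility, the difficulty is that $\Psi$ is a maximum over about $d^2$ parameters. The next lemma shows that it costs only $O(\kappa)$ in the exponent.

\begin{lemma}\label{lem:psi}
For each fixed $w\in\W$, we have $\E e^{\epsilon\Psi/4}\le e^{2\kappa}$.
\end{lemma}
\begin{proof}
Let $\pi=N(0,I/\kappa)$ and $\rho_M=N(0,M+I/\kappa)$. For $M\succeq0$ with $\tr M\le2$,
\[
\mathrm{KL}(\rho_M\|\pi)=\tfrac12\big(\kappa\tr M-\log\det(I+\kappa M)\big)\le\kappa .
\]
Put $b_i(\xi)=1-\cos(\langle g_i,\xi\rangle/T)\in[0,2]$. The Gaussian characteristic function gives
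\[
\E_{\xi\sim\rho_M}b_i(\xi)=1-\exp\Big(-\frac{g_i^\top(M+I/\kappa)g_i}{2T^2}\Big)\ge1-\exp\Big(-\frac{g_i^\top Mg_i}{2T^2}\Big).
\]
We use the Donsker--Varadhan inequality $\E_\rho h\le\mathrm{KL}(\rho\|\pi)+\log\E_\pi e^h$. For every dataset it yields
\begin{equation}\label{eq:dv}
e^{\epsilon\Psi/4}\le e^\kappa\,\E_{\xi\sim\pi}\exp\Big(\frac\epsilon4\sum_ib_i(\xi)\Big).
\end{equation}
Now fix $\xi$. Since $1-\cos t\le\min\{t^2,|t|\}\le|t|^\theta$, Assumption~\ref{as:dir} gives $\E_D b_i(\xi)\le\|\xi\|^\theta T^{-\theta}$. Also $e^t\le1+\frac43t$ on $[0,\frac12]$. By independence and (\ref{eq:T}),
\[
\E_D\exp\Big(\frac\epsilon4\sum_ib_i(\xi)\Big)\le\exp\Big(\frac{n\epsilon\|\xi\|^\theta}{3T^\theta}\Big)\le\exp\Big(\frac\kappa3(1+\|\xi\|^2)\Big).
\]
Finally, $\E_\pi e^{\kappa\|\xi\|^2/3}=3^{d/2}\le e^{2\kappa/3}$. Taking expectations in (\ref{eq:dv}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mgf}
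For each fixed $w\in\W$ and either sign, we have $\E e^{\pm\beta(F_D(w)-L(w))}\le e^{2\kappa}$.
\end{lemma}
\begin{proof}
Let $X=f_z(w)/T$. By (\ref{eq:incr}), $\E|X|^\theta\le T^{-\theta}$. Let $Y$ be either $[X]_{-1}^1$ or $[X]_{-1}^2$. Then $|Y|\le2$, $|X-Y|\le|X|^\theta$ and $Y^2\le2|X|^\theta$. For $|s|\le\frac12$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives
\[
\E e^{sY}\le\exp\big(s\E X+(|s|+2s^2)T^{-\theta}\big)\le\exp\big(s\E X+2|s|T^{-\theta}\big).
\]
Let $Y_i$ be the value of $Y$ at $z_i$. By (\ref{eq:T}),
\begin{equation}\label{eq:mgf}
\E\exp\Big(s\sum_i(Y_i-\E X)\Big)\le e^{2|s|\kappa/\epsilon}.
\end{equation}
Recall that $\beta T/n=\epsilon/24$. The upper bound in (\ref{eq:sandwich}), together with (\ref{eq:mgf}) for $s=\epsilon/24$, gives $\E e^{\beta(F_D(w)-L(w))}\le e^{\kappa/12}$. The lower bound in (\ref{eq:sandwich}), the Cauchy--Schwarz inequality and Lemma~\ref{lem:psi} give
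\[
\E e^{\beta(L(w)-F_D(w))}\le\Big(\E e^{-\frac\epsilon{12}\sum_i(Y_i-\E X)}\Big)^{1/2}\Big(\E e^{\epsilon\Psi/4}\Big)^{1/2}\le e^{\kappa/12+\kappa}.\qedhere
\]
\end{proof}

These pointwise bounds suffice, so no net is needed. Let $\nu=\mu_{\beta L}$ on $K$, which does not depend on the data. Let
\[
S=\{w\in K:\ L(w)>\min\nolimits_KL+20\kappa/\beta\}.
\]
By Lemma~\ref{lem:em}(b), $\nu(S)\le2^de^{-10\kappa}$. With $h=\beta(F_D-L)$, Jensen's inequality gives
\[
\mu_{\beta F_D}(S)=\frac{\int_Se^{-h}\,d\nu}{\int_K e^{-h}\,d\nu}\le\int_Se^{-h}\,d\nu\cdot\int_K e^h\,d\nu .
\]
A probability is at most its square root. So the Cauchy--Schwarz inequality, Tonelli's theorem and Lemma~\ref{lem:mgf} imply
\[
\E\,\mu_{\beta F_D}(S)\le\Big(\E\int_Se^{-h}\,d\nu\Big)^{1/2}\Big(\E\int_K e^h\,d\nu\Big)^{1/2}\le e^{2\kappa}\sqrt{\nu(S)}\le e^{-2\kappa}\le\eta^2 .
\]
Thus $\Pr(\tilde w\in S)\le e^{1/4}\eta^2\le\eta/2$. Since $L$ is $1$-Lipschitz, $\min_KL\le L(w^*)+1/n$. For $\tilde w\notin S$ we therefore have
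\[
L(\tilde w)-L(w^*)\le\frac{480\,T\kappa}{n\epsilon}+\frac1n\le481\Big(\frac\kappa{n\epsilon}\Big)^{1-1/\theta}.
\]
The running time is handled by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:impl}
There is a screening rule that looks only at a record $z$ and either keeps $f_z$ or replaces it by the zero function, with two properties. After screening, Algorithms~\ref{alg:1} and~\ref{alg:2} can be implemented efficiently. Under Assumption~\ref{as:dir} with $\sigma=\Delta=1$, the probability that any of the $n$ functions is replaced is at most $\eta/4$.
\end{lemma}
Screening maps neighboring datasets to neighboring lists of convex functions, so privacy is preserved. It adds at most $\eta/4$ to the failure probability. This completes the proof.
\end{proof}

\subsection{Bounded $\theta$-th moment case, $\theta\ge2$}\label{sec:high}
We now work under Assumption~\ref{as:norm}. Let $\tau_2\le\tau$ be a public bound with $\E G^2\le\tau_2^2$; one may always take $\tau_2=\tau$. In this regime the sampling error can dominate, and it must be kept free of $d$.

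As in \cite{alt,lowy}, we solve a sequence of regularized problems and boost the confidence of each by splitting its data into $m$ blocks. Those papers privatize each block separately, which multiplies $d$ by $m$. We leave the block solutions $a_j$ unperturbed and privatize only their aggregation. Shrinking the blocks by a factor $m$ makes each $a_j$ more sensitive by a factor $m$. However, one record affects only one term of $\frac1m\sum_j\|w-a_j\|$, so the two factors cancel.

The algorithm uses the Lipschitz extension
\[
\bar f_z(w)=\min_{u\in\W}\{f_z(u)+T\|w-u\|\}.
\]

\begin{algorithm}[!ht]
\caption{Localization with a private geometric median}\label{alg:2}
\textbf{Input}: dataset $D$; parameters $\epsilon,\eta,\tau_2$ and $\theta\ge2$.
\begin{algorithmic}[1]
\State Take $T$ from (\ref{eq:T}). Set $w_0=0$, $\alpha=\tau_2\sqrt{\log(1/\eta)/n}+\frac{T\kappa}{n\epsilon}$ and $m_t=64t\lceil\log\frac1\eta\rceil$.
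\State Let $J\ge0$ be the largest integer with $2^Jm_J\le n$.
\For{$t=1,\dots,J$}
\State Set $\lambda_t=32^t\alpha$. Take $m_t$ disjoint blocks of $b_t=\lfloor n/(2^tm_t)\rfloor$ unused records each.
\State For each block $I_j$, deterministically compute $\tilde a_j\in\W$ within distance $\frac T{\lambda_tn}$ of
\Statex \qquad\qquad $a_j=\arg\min_{w\in\W}\ \frac1{b_t}\sum_{i\in I_j}\bar f_{z_i}(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$.
\State Draw $w_t=\EM(\W,V_t)$, where $V_t(w)=\frac{\epsilon\lambda_tb_t}{16T}\sum_{j=1}^{m_t}\|w-\tilde a_j\|$.
\EndFor
\State Output $\tilde w=w_J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Let $\theta\ge2$. Algorithm~\ref{alg:2} has an efficient $\epsilon$-DP implementation. Under Assumption~\ref{as:norm}, with probability at least $1-\eta$ its output satisfies
\[
L(\tilde w)-L(w^*)\le O\bigg(\tau_2\Delta\sqrt{\frac{\log\frac1\eta}n}+\tau\Delta\Big(\frac{d+\log\frac1\eta}{n\epsilon}\Big)^{\frac{\theta-1}\theta}\bigg).
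\]
\end{theorem}

\begin{remark}
The privacy term keeps the same order from constant $\eta$ down to $\eta=e^{-d}$. At that confidence it is smaller than the privacy term of (\ref{eq:lowy}) by a factor of order $d^{1-1/\theta}$.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:high}}]
Round $t$ uses $m_tb_t\in[n/2^{t+1},n/2^t]$ records, so the data suffice.

The function $\bar f_z$ is convex and $T$-Lipschitz, and on $\W$ it satisfies $0\le f_z-\bar f_z\le(G(z)-T)_+$. In particular it equals $f_z$ when $G(z)\le T$. Hence it is $\bar G(z)$-Lipschitz on $\W$, where $\bar G=\min\{G,T\}$. It follows that $\bar L=\E\bar f_z$ is $\tau_2$-Lipschitz and that
\begin{equation}\label{eq:bias}
0\le L-\bar L\le\E(G-T)_+\le T^{1-\theta}\le\alpha .
\end{equation}
For $t\ge1$, let $w_t^*$ minimize $\Phi_t(w)=\bar L(w)+\frac{\lambda_t}2\|w-w_{t-1}\|^2$ over $\W$. Let $w_0^*$ minimize $\bar L$ over $\W$. The next lemma is the standard stability argument of \cite{ssss}.

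\begin{lemma}\label{lem:stab}
Condition on $w_{t-1}$. Replacing a record of block $j$ moves $a_j$ by at most $\frac{2T}{\lambda_tb_t}$. Moreover, $\E\|a_j-w_t^*\|^2\le\frac{4\tau_2^2}{\lambda_t^2b_t}$.
\end{lemma}
\begin{proof}
Write $a=a_j$, and let $a'$ be the minimizer after a record $z$ is replaced by $z'$. Adding the strong convexity inequalities at the two minimizers gives
\[
\lambda_t\|a-a'\|^2\le\frac{\bar f_z(a')-\bar f_z(a)+\bar f_{z'}(a)-\bar f_{z'}(a')}{b_t}.
\]
So $\|a-a'\|\le(\bar G(z)+\bar G(z'))/(\lambda_tb_t)$, which proves the first claim.

Now let $z'$ be an independent sample, and let $\hat\Phi$ be the objective that defines $a$. By symmetry,
\[
\E[\Phi_t(a)-\hat\Phi(a)]=\E[\bar f_z(a')-\bar f_z(a)]\le\frac{\E[\bar G(z)(\bar G(z)+\bar G(z'))]}{\lambda_tb_t}\le\frac{2\tau_2^2}{\lambda_tb_t}.
\]
The second claim follows from $\E\hat\Phi(a)\le\E\hat\Phi(w_t^*)=\Phi_t(w_t^*)$ and $\Phi_t(a)-\Phi_t(w_t^*)\ge\frac{\lambda_t}2\|a-w_t^*\|^2$.
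\end{proof}

We first prove privacy. A record belongs to at most one block of one round $t$. Given $w_{t-1}$, replacing it moves one $\tilde a_j$ by at most $\frac{2T}{\lambda_tb_t}+\frac{2T}{\lambda_tn}\le\frac{4T}{\lambda_tb_t}$ and leaves the others unchanged. So $V_t$ changes by at most $\epsilon/4$. The density of $(w_1,\dots,w_J)$ is a product of conditional densities. Only one of them changes, and by Lemma~\ref{lem:em}(a) it changes by a factor of at most $e^\epsilon$.

For utility we bound the error of a single round.

\begin{lemma}\label{lem:round}
There is a universal constant $C\ge1$ such that, conditionally on $w_{t-1}$, we have $\|w_t-w_t^*\|\le C8^{-t}$ with probability at least $1-3\eta^{2t}$.
\end{lemma}
\begin{proof}
Let $\rho=\frac{6\tau_2}{\lambda_t\sqrt{b_t}}+\frac T{\lambda_tn}$. The events $\|\tilde a_j-w_t^*\|>\rho$ are independent. By Lemma~\ref{lem:stab} and Markov's inequality, each has probability at most $\frac19$. By Hoeffding's inequality, at most $m_t/4$ of them occur, except with probability $e^{-m_t/32}\le\eta^{2t}$. Assume that this holds.

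The difference $\|w-\tilde a_j\|-\|w_t^*-\tilde a_j\|$ is always at least $-\|w-w_t^*\|$. It is at least $\|w-w_t^*\|-2\rho$ when $\|\tilde a_j-w_t^*\|\le\rho$. Hence for all $w\in\W$,
\[
V_t(w)-V_t(w_t^*)\ge\frac{\epsilon\lambda_tb_tm_t}{16T}\Big(\frac12\|w-w_t^*\|-2\rho\Big).
\]
Apply Lemma~\ref{lem:em}(b) with $s=2d+m_t/16$. Except with probability $e^{1/4}2^de^{-s/2}\le2\eta^{2t}$, we have $V_t(w_t)-V_t(w_t^*)\le s$. In that case
\[
\lambda_t\|w_t-w_t^*\|\le\frac{24\tau_2}{\sqrt{b_t}}+\frac{4T}n+\frac{32sT}{\epsilon b_tm_t}\le C4^t\alpha .
\]
The last step uses $b_tm_t\ge n/2^{t+1}$, $m_t=O(t\log\frac1\eta)$, $s=O(t\kappa)$ and $t\le2^t$. Dividing by $\lambda_t=32^t\alpha$ proves the lemma.
\end{proof}

With probability at least $1-3\sum_{t\ge1}\eta^{2t}\ge1-\eta/2$, the bound of Lemma~\ref{lem:round} holds in every round. It also holds for $t=0$, because $\Delta=1$. On this event, the optimality of $w_t^*$ gives
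\[
\bar L(w_t^*)-\bar L(w_{t-1}^*)\le\frac{\lambda_t}2\|w_{t-1}^*-w_{t-1}\|^2\le32C^2\,2^{-t}\alpha .
\]
The maximality of $J$ gives $n<2^{J+1}m_{J+1}\le128\cdot4^J\lceil\log\frac1\eta\rceil$. Therefore
\[
\bar L(w_J)-\bar L(w_J^*)\le C\tau_28^{-J}=O\big(\tau_2\sqrt{\log(1/\eta)/n}\big).
\]
Summing these inequalities and using (\ref{eq:bias}), we get $L(w_J)-L(w^*)=O(\alpha)$. By (\ref{eq:T}), this is the stated bound. Lemma~\ref{lem:impl} supplies the efficient implementation, exactly as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower bounds}
The constructions below are standard \cite{bd,lowy}. We give them in a form that applies to $\ell_1$ regression, to every $\theta>1$, and to all three assumptions.

\begin{theorem}\label{thm:lower}
Let $\theta>1$, $\sigma>0$ and $\W=\frac\Delta2\B$. Let $\mathcal A$ be any $\epsilon$-DP algorithm for $\ell_1$ regression.

(a) For some distribution with $\E\|x\|^\theta=\sigma^\theta$ and $\E|x_j|^\theta=(\sigma/\sqrt d)^\theta$ for all $j$, the excess risk of $\mathcal A$ is at least $\frac{\sigma\Delta}{640}\min\{1,\frac\kappa{n\epsilon}\}^{1-1/\theta}$ with probability greater than $\eta$.

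(b) For some distribution with $\|x\|=\sigma$ almost surely, the excess risk of $\mathcal A$ is at least $\frac{\sigma\Delta}6\min\{1,\sqrt{\log(1/\eta)/n}\}$ with probability greater than $\eta$.
\end{theorem}

\begin{remark}
For $n\epsilon\ge\kappa$, Theorem~\ref{thm:main} is therefore optimal under each of Assumptions~\ref{as:dir}--\ref{as:norm}, and Theorem~\ref{thm:high} with $\tau_2=\tau$ is optimal under Assumption~\ref{as:norm}. For $n\epsilon<\kappa$, a constant output is optimal. We do not claim optimal rates under Assumptions~\ref{as:dir} or~\ref{as:coord} when $\theta>2$.
\end{remark}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
(a) Extend an antipodal pair to a maximal set $\mathcal V\subseteq\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $\frac12$. By Hoeffding's inequality and maximality, $|\mathcal V|\ge e^{d/8}$.

Let $p=\min\{1,\frac\kappa{32n\epsilon}\}$ and $A=\sigma p^{-1/\theta}$. For $v\in\mathcal V$, let $\mathcal D_v$ put mass $p$ on $(x,y)=(Av,A\Delta)$ and the remaining mass on $(0,0)$. The moment conditions hold, and the excess risk of $w$ is $pA(\Delta/2-\langle v,w\rangle)$. The sets $S_v=\{w\in\W:\langle v,w\rangle>0.45\Delta\}$ are disjoint, because $\|v+v'\|\le\sqrt3<1.8$ for $v\ne v'$. Outside $S_v$, the excess risk is at least $pA\Delta/20$, which is at least the claimed bound.

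Suppose that for every $v$, the output misses $S_v$ with probability at most $\eta$ under $\mathcal D_v$. With probability at least $\frac12$, a sample has at most $2np$ nonzero records. So some such dataset $D_v$ satisfies $\Pr(\mathcal A(D_v)\notin S_v)\le2\eta\le\frac12$. Comparing it with the all-zero dataset $D_0$ by group privacy gives
\[
\Pr(\mathcal A(D_0)\in S_v)\ge\tfrac12e^{-2np\epsilon},\qquad\Pr(\mathcal A(D_0)\notin S_v)\le2\eta e^{2np\epsilon}.
\]
Summing the first inequality over $\mathcal V$ gives $|\mathcal V|\le2e^{2np\epsilon}$. Summing the second over two distinct $v$ gives $1\le4\eta e^{2np\epsilon}$. Since $\eta\le\frac1{16}$, these imply $4np\epsilon\ge\frac d8+\log\frac1{8\eta}>\frac\kappa8$. This contradicts the choice of $p$.

(b) Let $s=\frac13\min\{1,\sqrt{\log(1/\eta)/n}\}$. Take $y=\sigma\Delta$ and $x=\sigma\omega e_1$, where $\omega$ is a random sign with mean $s$ or $-s$. The excess risk is at least $s\sigma\Delta/2$ if $\tilde w_1\le0$ in the first case, or if $\tilde w_1>0$ in the second. The relative entropy between the two laws of a record is $s\log\frac{1+s}{1-s}\le3s^2$. By the Bretagnolle--Huber inequality, the two error probabilities sum to at least $\frac12e^{-3ns^2}$. So one of them is at least $\frac14\eta^{1/3}>\eta$.
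\end{proof}

\appendix
Pure privacy allows no probability of numerical failure, so we give the implementation in full. We use four classical facts.
\begin{itemize}
\item[(F1)] \emph{Ellipsoid method} \cite{gls}. Suppose a convex set in $\R^N$ has a separation oracle, lies in a known ball of radius $R_1$, and contains a ball of radius $r_1$. Let a convex $\Lambda$-Lipschitz objective be given by a first-order oracle. Then a feasible $\delta$-optimal point can be found deterministically in time polynomial in $N$ and $\log(2+R_1+\Lambda+1/r_1+1/\delta)$.
\item[(F2)] \emph{Rounding} \cite[Sec.~4.6]{gls}. In time $\mathrm{poly}(d,\log(\Delta/r))$ one can find an ellipsoid inside $\W$ whose dilation about its center by $R=(d+1)\sqrt d$ contains $\W$.
\item[(F3)] \emph{Isoperimetry} \cite{ls}. Let $\pi$ be a log-concave probability measure on a convex body of diameter $D_0$. For every measurable partition $S_1,S_2,S_3$ of the body, $\pi(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}{D_0}\min\{\pi(S_1),\pi(S_2)\}$.
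\item[(F4)] \emph{Mixing} \cite{sj}. Consider a finite lazy reversible chain with conductance $\phi$ and smallest stationary probability $\pi_{\min}$. After $N$ steps from any state, the probability of each state has relative error at most $(1-\phi^2/2)^N/\pi_{\min}$.
\end{itemize}
Our analysis holds for any choice of origin in the interior of $\W$. We place the origin at the center of the ellipsoid in (F2), which does not depend on the data. After replacing $r$ by $r/R$, we have $r\B\subseteq\W\subseteq\B$.

\begin{lemma}\label{lem:sample}
Let $K$ be a positive multiple of $\W$, let $0<\zeta\le1\le H$, and let $V:(1+\zeta)K\to[-H,H]$ be convex. Suppose a deterministic routine evaluates $V$ within $\delta=c\epsilon$, where $c$ is a sufficiently small universal constant. Then $\EM(K,V)$ can be drawn with $\mathrm{poly}(d,H,1/\zeta,1/\epsilon)$ operations and oracle calls in every execution.
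\end{lemma}
\begin{proof}
After a linear change of variables, $\B\subseteq K\subseteq R\B$. The gauge $\|\cdot\|_K$ is then $1$-Lipschitz and can be approximated by bisection. Since $(1+\frac\zeta2)K+\frac\zeta2\B\subseteq(1+\zeta)K$, the function $V$ is $\Lambda$-Lipschitz on $(1+\frac\zeta2)K$ with $\Lambda=4H/\zeta$.

We first extend $V$ to $\R^d$. Put
\[
s=\frac1{\Lambda R+d}\le\frac\zeta4,\qquad P(w)=-H+\frac{2H}s(\|w\|_K-1).
\]
Let $U=\max\{V,P\}$ on $(1+\zeta)K$ and $U=P$ elsewhere. Then $U=V$ on $K$, and $U=P$ outside $(1+s)K$. So $U$ is locally convex, hence convex, and it is $(2H/s)$-Lipschitz. It can be evaluated deterministically within $\delta$.

Next we show that the extension adds little mass. Let $Z=\int_Ke^{-V}\ge e^{-H}\operatorname{vol}K$ and $K_j=(1+js)K$. On $K_1$ we have $U(w)\ge V(w/(1+s))-1$, so $\int_{K_1}e^{-U}\le e(1+s)^dZ\le e^2Z$. For $j\ge1$, the shell $K_{j+1}\setminus K_j$ has volume at most $e^{j+1}\operatorname{vol}K$, and on it $U\ge H+2(j-1)$. Summing gives $\int_{\R^d}e^{-U}=O(Z)$. Hence the measure $\pi\propto e^{-U}$ on the cube $[-R,R]^d$ satisfies $\pi(K)=\Omega(1)$. Conditioned on $K$, it equals $\mu_V$.

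Divide the cube into cells of inverse-polynomial side $h$, so that $U$ varies by at most $\delta$ on each cell. Give each cell the weight $e^{-\tilde U}$, where $\tilde U$ is the computed value of $U$ at its center. Throughout the closed cell, this weight is within a factor $e^{\pm2\delta}$ of $e^{-U}$. Run the lazy nearest-neighbor Metropolis chain for these weights.

The stationary flow across a facet shared by two cells is $\Omega(h/d)$ times the integral of the density of $\pi$ over that facet. Apply (F3) to a union of cells, with $S_3$ a boundary layer whose width tends to $0$. This shows that the conductance is $\Omega(h/(d^{3/2}R))$. Also $\log(1/\pi_{\min})$ is polynomially bounded. By (F4), after polynomially many steps, a uniform point of the current cell has density within a factor $e^{\pm O(\delta)}$ of that of $\pi$.

Repeat this independently up to $N$ times, and output the first point that lies in $K$. Given success, its density is within a factor $e^{\pm O(\delta)}$ of that of $\mu_V$. If all trials fail, output a uniform point of $[-\frac1d,\frac1d]^d\subseteq K$. This happens with probability $e^{-\Omega(N)}$, and the fallback density is at most $e^{2H}(Rd)^d$ times that of $\mu_V$. For a polynomial $N$ and small $c$, the overall factor is within $e^{\pm\epsilon/4}$.
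\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:impl}]
Recall that $\kappa\le n\epsilon$, so both $1/\epsilon$ and $\log\frac1\eta$ are at most $n$.

\emph{Screening.} Let $B=8nd/\eta$. Replace $f_z$ by $0$ if it exceeds $B$ at one of the $2d$ points $\pm re_j$. By (\ref{eq:incr}) and Markov's inequality, some function is replaced with probability at most $2nd/B=\eta/4$.

Let $B'=B\sqrt d/r$, so that $\log B'$ is polynomially bounded. Each screened function $f$ satisfies $f(0)=0$, and $f\le B$ on the convex hull of the points $\pm re_j$. By convexity,
\begin{equation}\label{eq:screen}
f(u)\le B'\|u\|\quad\text{for }\|u\|\le r/\sqrt d .
\end{equation}
Its subgradients at $0$ therefore have norm at most $B'$, and so $f\ge-B'$ on $\W$.

\emph{Algorithm~\ref{alg:1}.} To evaluate $F_D(w)$, minimize $\frac1n\sum_i\gamma_i$ subject to the constraints in (\ref{eq:F}) and $c_{z_i}(p_i,v_i)\le \gamma_i\le3T$. The cap does not change the value, since any pair can be reset to $(0,0)$ at cost $2T$. The feasible set lies in a ball of polynomial radius. Consider the point
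\[
M=\tfrac43ww^\top+\tfrac1{3d}I,\qquad p_i=\tfrac14,\qquad v_i=0,\qquad \gamma_i=2T .
\]
There $\tr M\le\frac53$ and $c_{z_i}=\frac32T$. The quadratic form of $Q$ at $(u,a,b)$ is
\[
\tfrac1{3d}\|u\|^2+\tfrac14a^2+\tfrac34\big(b+\tfrac43\langle u,w\rangle\big)^2,
\]
so the least eigenvalue of $Q$ is $\Omega(1/d)$. By (\ref{eq:screen}), a ball of radius $\Omega(1/(dB'))$ about this point is feasible. In particular, requiring $p_i>0$ does not change the infimum.

For $p_i>0$, a violated constraint can be separated by linear algebra, by the oracle for $\W$ at $v_i/p_i$, or by the oracles for $\ell$ and $g$ at that point. So (F1) evaluates $\beta F_D$ within $c\epsilon$ in polynomial time. Now apply Lemma~\ref{lem:sample} with $\zeta=1/n$ and $H=n\ge2\beta T$.

\emph{Algorithm~\ref{alg:2}.} We have $1/n\le\alpha\le2$ and $2^t\le n$, so $1/n\le\lambda_t\le2n^5$. To compute $\tilde a_j$, minimize
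\[
\frac1{b_t}\sum_{i\in I_j}\big(\gamma_i+T\|w-u_i\|\big)+\frac{\lambda_t}2\|w-w_{t-1}\|^2
\]
over $w,u_i\in\W$ and $f_{z_i}(u_i)\le \gamma_i\le2T$. Since $\bar f_{z_i}\le T$ on $\W$, the cap is harmless. Minimizing out $u_i$ and $\gamma_i$ therefore gives the objective that defines $a_j$.

The feasible set is bounded, because $\gamma_i\ge-B'$. By (\ref{eq:screen}), it contains a ball of radius $\Omega(1/B')$ about the point $w=u_i=0$, $\gamma_i=T$. Apply (F1) with accuracy $T^2/(2\lambda_tn^2)$. By strong convexity, the resulting $w$ is within $T/(\lambda_tn)$ of $a_j$. It depends only on $w_{t-1}$ and the records of block $j$.

Finally, $V_t$ is explicit and convex, and $0\le V_t\le n^6$ on $2\W$. So Lemma~\ref{lem:sample} applies with $K=\W$, $\zeta=1$ and $H=n^6$.
\end{proof}
\end{document}
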